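\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{times}

\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\lra}{\leftrightarrow}
\renewcommand{\phi}{\varphi}
\newcommand{\Lin}{\operatorname{Lin}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\E}{\mathbf{E}^\Delta}
\newcommand{\EU}{(\mathbf{EU})^\Delta}
\newcommand{\EUN}{(\mathbf{EUN})^\Delta}
\newcommand{\EC}{(\mathbf{EC})^\Delta}
\newcommand{\ECN}{(\mathbf{ECN})^\Delta}
\newcommand{\PR}{\mathbf{Pr}^\Delta}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Neighborhood contingency logics of disjoint unions}
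\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over monotone contingency logic, the axiom $\Delta\phi\land\Delta\psi\to\Delta(\phi\land\psi)$ can be exchanged for $\Delta(\psi\to\phi)\land\Delta(\neg\psi\to\phi)\to\Delta\phi$. We ask what this exchange does without monotonicity. It turns a logic in PSPACE into an EXPTIME-complete one, whose neighborhoods are closed under complements and disjoint unions. The second axiom is sound when $\Delta\phi$ means that $\phi$ has a precise probability. We prove that \emph{every} finitely axiomatized contingency logic that contains this axiom and is sound for that reading is EXPTIME-hard, already at modal depth one. The full logic of the reading is nevertheless in PSPACE, and it has no axiomatization with a bounded number of variables. The proof also shows that membership in the Dynkin system generated by an explicitly listed family of subsets of a finite set is EXPTIME-complete.
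\end{abstract}

\section{Introduction}

Contingency logic takes as its only modality the operator $\Delta$, `it is noncontingent that'. Its minimal Kripke logic was axiomatized by Humberstone and Kuhn~\cite{Humberstone,Kuhn}, and its minimal neighborhood logic $\E$ by Fan and van Ditmarsch~\cite{FvD}. Between the two, Fan~\cite{Fan18,Fan19} placed a cube of eight systems, generated by a monotonicity axiom $\Delta$M, a unit axiom $\Delta$N, and
\[
\Delta\text{C}\qquad \Delta\phi\land\Delta\psi\to\Delta(\phi\land\psi).
\]
In the last section of~\cite{Fan18} it is observed that, given $\Delta$M, one may use instead of $\Delta$C the following axiom of~\cite{FWD}, which we call $\Delta$U:
\[
\Delta\text{U}\qquad \Delta(\psi\to\phi)\land\Delta(\neg\psi\to\phi)\to\Delta\phi.
\]
Two corners of the cube, $\EC$ and $\ECN$, have $\Delta$C without $\Delta$M. What happens if the same exchange is made there?

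It is easy to identify the frames. The axiom $\Delta$U says that noncontingent propositions are closed under \emph{disjoint} unions. Together with $\Delta$N, it says that they form a Dynkin system. Such systems are familiar from the theory of imprecise probability, because the events on which a set of probability measures agrees always form one~\cite{Zhang,DW}. So $\Delta$U, unlike $\Delta$C, belongs to the logic $\PR$ obtained by reading $\Delta\phi$ as `$\phi$ has a precise probability'.

The effect on the decision problem is less expected. While $\EC$ and $\ECN$ are in PSPACE, their variants $\EU$ and $\EUN$ are EXPTIME-complete. Our main result (Thm.~\ref{thm.main}) is that no finite list of further probabilistically sound axioms removes the lower bound:
\begin{quote}
Every logic between $\EU$ and $\PR$ that is axiomatized with a bounded number of variables is EXPTIME-hard, even on Horn formulas of modal depth one.
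\end{quote}
Yet $\PR$ itself is in PSPACE. It is the union of an increasing sequence of finitely axiomatized EXPTIME-complete logics, and cannot be axiomatized with a bounded number of variables.

The closest earlier results on the logical side are upper bounds. Lewis~\cite{Lewis} proved that finitely many non-iterative axioms always give a decidable logic. Vardi~\cite{Vardi} placed the eight classical systems for $\Box$ in PSPACE. Schr\"oder and Pattinson~\cite{SP} extended this bound to rank-one logics with suitably closed and tractable sets of rules. The axioms of $\EU$ have rank one, but their bound cannot hold for it unless $\mathrm{PSPACE}=\mathrm{EXPTIME}$.

On the combinatorial side, the operations of disjoint union and subset complement are studied in~\cite{HM,AMS}. Wilhelm~\cite{Wilhelm} recently refuted a conjecture of~\cite{AMS} by showing that a union need not be obtainable by these operations from the intersections that survive in its inclusion--exclusion formula. We prove that obtainability from a given family is EXPTIME-complete (Cor.~\ref{cor.dynkin}). It stays EXPTIME-hard if, for a fixed $k$, one may also form every set whose indicator is a linear combination of $k$ available ones and the constant $1$. Kozik~\cite{Kozik} proved EXPTIME-completeness of a generation problem for a specially constructed finite algebra. Our problem concerns a \emph{partial} operation on two elements; for any fixed finite set of total Boolean operations the corresponding problem is in P~\cite{MS}.

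Section~\ref{sec.prel} introduces the frames and systems. Section~\ref{sec.upper} proves completeness and the exponential upper bound. Section~\ref{sec.gap} contains the combinatorial construction, which Sec.~\ref{sec.lower} turns into the lower bounds. Section~\ref{sec.refl} explains why $\PR$ and the systems with $\Delta$C escape them, and Sec.~\ref{sec.concl} records what remains open.

\section{Preliminaries}\label{sec.prel}

Formulas are built from variables $p_1,p_2,\dots$ by $\neg$, $\land$ and $\Delta$. A neighborhood frame $\lr{S,N}$ consists of a nonempty set $S$ and a function $N:S\to\mathcal P(\mathcal P(S))$. A model $\M=\lr{S,N,V}$ adds a valuation. We write $\phi^\M$ for the truth set of $\phi$. The modal clause, from~\cite{FvD}, is
\[
\M,s\vDash\Delta\phi\iff\phi^\M\in N(s)\text{ or }S\setminus\phi^\M\in N(s).
\]

In linear expressions, a set always stands for its indicator function. For $\G\subseteq\mathcal P(S)$, let $\Lin(\G)$ be the family of subsets of $S$ that are real linear combinations of $S$ and members of $\G$. Note that $\Lin(\Lin(\G))=\Lin(\G)$, and that $\Lin(\G)$ is contained in the field of sets generated by $\G$.

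\begin{definition}[Neighborhood properties]
Let $\D\subseteq\mathcal P(S)$ and $k\ge2$.

$(n)$: $S\in\D$.

$(c)$: $\D$ is closed under complements.

$(i)$: $\D$ is closed under binary intersections.

$(u)$: if $X,Y\in\D$ are disjoint, then $X\cup Y\in\D$.

$(l_k)$: $\D$ is \emph{$k$-closed}, that is, $\Lin(\G)\subseteq\D$ whenever $\G\subseteq\D$ and $|\G|\le k$.

\noindent A \emph{Dynkin system} is a family with $(c)$, $(u)$ and $(n)$.\footnote{Only finite unions are required. For infinite $S$, such families are often called pre-Dynkin systems.} A frame has one of these properties if every $N(s)$ has it.
\end{definition}

All frames below have $(c)$, so $\Delta\phi$ holds at $s$ just when $\phi^\M\in N(s)$.

Every $k$-closed family is a Dynkin system. Conversely, every Dynkin system is $2$-closed. Indeed, if $X,Y$ cut $S$ into four nonempty parts, then $\Lin(\{X,Y\})$ consists of $X,Y,S$ and their complements. Otherwise, after complementing one or both if necessary, $X$ and $Y$ are disjoint, and then the Dynkin system they generate is a field.

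\begin{definition}
A frame is \emph{probabilistic} if for each $s$ there is a nonempty set $\Pi(s)$ of finitely additive probability measures on $\mathcal P(S)$ such that
\[
N(s)=\{X\mid\mu(X)=\mu'(X)\text{ for all }\mu,\mu'\in\Pi(s)\}.
\]
$\PR$ is the set of formulas valid on all probabilistic frames.
\end{definition}

\begin{lemma}\label{lem.prob}
In a probabilistic frame, $\Lin(N(s))=N(s)$ for all $s$. Every finite frame satisfying these equations is probabilistic.
\end{lemma}

\begin{proof}
The first claim is linearity of the integral of simple functions. For the second, let $\mu$ be the uniform measure, and let $\Pi(s)$ consist of the probability measures agreeing with $\mu$ on $N(s)$. If $Y\notin\Lin(N(s))$, then some $\nu\in\mathbb R^S$ is orthogonal to $S$ and to all members of $N(s)$, but not to $Y$. For small $\varepsilon>0$, the measure $\mu+\varepsilon\nu$ belongs to $\Pi(s)$ and differs from $\mu$ on $Y$.
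\end{proof}

An \emph{instance} is a triple $\lr{\Omega,\G,Y}$, where $\Omega=\{1,\dots,m\}$ is nonempty, $\G\subseteq\mathcal P(\Omega)$ and $Y\subseteq\Omega$. All sets are listed explicitly. Put
\[
\alpha_i=p_i\land\bigwedge_{j<i}\neg p_j\quad(i<m),\qquad
\alpha_m=\bigwedge_{j<m}\neg p_j,\qquad
\alpha_X=\bigvee_{i\in X}\alpha_i .
\]
Exactly one $\alpha_i$ holds at each state of any model. On a frame with domain $\Omega$, the \emph{standard valuation} $V(p_i)=\{i\}$, for $i<m$, gives $\alpha_X$ the truth set $X$. The \emph{Horn formula} of the instance is
\[
\theta(\Omega,\G,Y)=\bigwedge_{X\in\G}\Delta\alpha_X\to\Delta\alpha_Y .
\]
It has modal depth one and is computable in polynomial time.

A \emph{logic} is a set of formulas that contains the tautologies and $\Delta$Equ and is closed under modus ponens, uniform substitution and RE$\Delta$. The least logic is $\E$. Besides $\Delta$C and $\Delta$U, we use the following axioms and rule.
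\[
\begin{array}{ll}
\Delta\text{Equ}&\Delta\phi\lra\Delta\neg\phi\\
\Delta\text{N}&\Delta\top\\
\Delta\text{L}_k&\theta(\Omega,\G,Y),\text{ where }|\Omega|\le2^k,\ |\G|\le k,\ Y\in\Lin(\G)\\
\text{RE}\Delta&\text{from }\phi\lra\psi\text{ infer }\Delta\phi\lra\Delta\psi
\end{array}
\]
For each $k\ge2$, $\Delta\text{L}_k$ is a finite list of formulas. The complexity of a logic means that of its set of theorems, and hardness refers to polynomial-time many-one reductions. The table gives an overview.
\[
\begin{array}{|l|c|c|}
\hline
\text{systems}&\text{frame classes}&\text{complexity}\\
\hline
\EU=\E+\Delta\text{U}&(c)\&(u)&\text{EXPTIME-complete}\\
\EUN=\EU+\Delta\text{N}&(c)\&(u)\&(n)&\text{EXPTIME-complete}\\
\PR_k=\E+\Delta\text{L}_k&(l_k)&\text{EXPTIME-complete}\\
\PR&\text{probabilistic}&\text{in PSPACE}\\
\EC=\E+\Delta\text{C}&(i)\&(c)&\text{in PSPACE}\\
\ECN=\EC+\Delta\text{N}&(i)\&(c)\&(n)&\text{in PSPACE}\\
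\hline
\end{array}
\]
Soundness and completeness in the last two rows are \cite[Thms.~4 and~6]{Fan18}.\footnote{These systems are called $\mathbf{ECZ}^\Delta$ and $\mathbf{ECNZ}^\Delta$ in~\cite{Fan19}.} The remaining claims are proved below.

\section{Completeness and upper bounds}\label{sec.upper}

In this section, $\Lambda$ is $\EU$, $\EUN$, or $\PR_k$ for a fixed $k\ge2$. A \emph{$\Lambda$-frame} is a member of the corresponding class in the table.

\begin{theorem}\label{thm.comp}
$\Lambda$ is sound and strongly complete for the class of $\Lambda$-frames. In particular, $\EUN=\PR_2$.
\end{theorem}

\begin{proof}
Suppose the antecedent of $\Delta$U holds at $s$. By $(c)$, the disjoint truth sets of $\psi\land\neg\phi$ and $\neg\psi\land\neg\phi$ are in $N(s)$. By $(u)$, so is the truth set of $\neg\phi$. Thus $\Delta$U is sound. The axioms $\Delta\text{L}_k$ are sound because the map $X\mapsto\alpha_X^\M$ preserves linear relations and sends $\Omega$ to $S$.

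For completeness we use the canonical model of~\cite{FvD}. Its states are the maximal $\Lambda$-consistent sets. With $|\phi|=\{s\mid\phi\in s\}$, it has $N^c(s)=\{|\phi|\mid\Delta\phi\in s\}$ and $V^c(p)=|p|$. By RE$\Delta$, we have $|\phi|\in N^c(s)$ iff $\Delta\phi\in s$, and by $\Delta$Equ the frame has $(c)$. The truth lemma follows by induction. Clearly $\Delta$N gives $(n)$.

Assume $\Delta$U, and let $|\phi|,|\chi|\in N^c(s)$ be disjoint. Put $\eta=\neg(\phi\lor\chi)$. Since $\vdash\neg(\phi\land\chi)$, the formulas $\phi\to\eta$ and $\neg\phi\to\eta$ are provably equivalent to $\neg\phi$ and $\neg\chi$, respectively. Hence $\Delta\eta\in s$, which gives $(u)$.

Assume $\Delta\text{L}_k$, and let $Y\in\Lin(\{|\phi_1|,\dots,|\phi_j|\})$, where $j\le k$ and $\Delta\phi_1,\dots,\Delta\phi_j\in s$. List the consistent conjunctions $\pm\phi_1\land\dots\land\pm\phi_j$ as $\beta_1,\dots,\beta_m$. The sets $Y,|\phi_1|,\dots,|\phi_j|$ are unions of the $|\beta_i|$. So they correspond to subsets of $\{1,\dots,m\}$ that satisfy the same linear relation. Substituting $\beta_i$ for $p_i$ in the associated axiom makes $\alpha_i$ provably equivalent to $\beta_i$, and yields $Y\in N^c(s)$.
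\end{proof}

Let $\cl(\G)$ be the least family that includes $\G$ and has the properties required in $\Lambda$-frames. A field with $g$ generators may have $2^{2^g}$ members. The families $\cl(\G)$ are much smaller, by a familiar dimension argument (cf.~\cite{Odlyzko}).

\begin{lemma}\label{lem.small}
For finite $S$, the family $\Lin(\G)$ has at most $2^{|\G|+1}$ members. Both it and $\cl(\G)$ can be listed in time polynomial in $|S|$ and $2^{|\G|}$.
\end{lemma}

\begin{proof}
The span of $S$ and $\G$ has dimension $d\le|\G|+1$. Gaussian elimination finds $d$ points whose values determine each vector of the span. Trying all values $0,1$ at these points lists $\Lin(\G)$. As $\cl(\G)\subseteq\Lin(\G)$, we can then apply the closure conditions, which have bounded arity, until nothing new appears.
\end{proof}

\begin{theorem}\label{thm.upper}
$\Lambda$ has the finite model property and is in EXPTIME.
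\end{theorem}

\begin{proof}
We decide satisfiability of $\phi$ by Pratt's method of elimination~\cite{Pratt}. A \emph{type} is a set of subformulas of $\phi$ respecting $\neg$ and $\land$. For a set $T$ of types and $s\in T$, put
\[
[\psi]_T=\{t\in T\mid\psi\in t\},\qquad N_T(s)=\cl(\{[\psi]_T\mid\Delta\psi\in s\}).
\]
Start with all types. Repeatedly delete a type $s$ for which there is a subformula $\Delta\chi\notin s$ with $[\chi]_T\in N_T(s)$. By Lemma~\ref{lem.small}, this stops in exponential time.

If the final set $T$ is nonempty, then $\lr{T,N_T}$ is a $\Lambda$-frame. Under the valuation $p\mapsto[p]_T$, induction shows that each subformula $\psi$ has truth set $[\psi]_T$. So $\phi$ has a finite model if it belongs to a surviving type.

Conversely, let $\M=\lr{S,N,V}$ be a model on a $\Lambda$-frame, and let $f$ send each state to its type. We claim that no type in the range of $f$ is ever deleted. Suppose this range is included in $T$, and let $w\in S$. The family $\{X\subseteq T\mid f^{-1}[X]\in N(w)\}$ inherits the closure properties of $N(w)$, and it contains the generators of $N_T(f(w))$. Thus $[\chi]_T\in N_T(f(w))$ implies $\chi^\M\in N(w)$, so $\Delta\chi\in f(w)$, as required.
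\end{proof}

\begin{corollary}\label{cor.union}
$\EU\subseteq\PR_2\subseteq\PR_3\subseteq\cdots$, and $\bigcup_k\PR_k=\PR\subsetneq\ECN$. In particular, $\Delta\mathrm{U}$ cannot replace $\Delta\mathrm{C}$ in $\EC$ or in $\ECN$.
\end{corollary}

\begin{proof}
The chain of inclusions follows from Thm.~\ref{thm.comp}. Fields of sets are $k$-closed for all $k$, and so are the families $N(s)$ of a probabilistic frame. Hence $\PR_k\subseteq\PR\cap\ECN$.

Suppose $\phi\notin\PR_k$, where $k$ is at least the length of $\phi$. In the finite countermodel just constructed, each $N_T(s)$ has a set $\G$ of at most $k$ generators, and so equals $\Lin(\G)$. By Lemma~\ref{lem.prob}, $\phi\notin\PR$.

Finally, let $X,Y$ be the two coordinate events in $\{0,1\}^2$. Then $X\cap Y\notin\Lin(\{X,Y\})$, so $\Delta$C fails on the probabilistic frame with $N(s)=\Lin(\{X,Y\})$ for all $s$.
\end{proof}

\section{Generating Dynkin systems}\label{sec.gap}

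Fix $k\ge2$. This section proves the following theorem.

\begin{theorem}\label{thm.gap}
For every language $A$ in EXPTIME, one can compute from a word $w$, in polynomial time, an instance $\lr{\Omega,\G,Y}$ with $\Omega\in\G$ such that:
\begin{enumerate}
\item if $w\in A$, then every Dynkin system including $\G$ contains $Y$;
\item if $w\notin A$, then some $k$-closed family including $\G$ omits $Y$.
\end{enumerate}
\end{theorem}

Two difficulties have to be met. Disjoint union is reversible, since any two of $X$, $X'$ and their disjoint union yield the third. We therefore first express a computation by rules of the form `two members of a triple yield the third'. Moreover, there are exponentially many configurations, whereas $\Omega$ must have polynomial size. We represent a configuration by all its projections to at most $k^2$ bits, and show that a short linear relation cannot mix projections of different configurations.

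A \emph{program} consists of a finite set $Q$, a number $n\ge1$ written in unary, a list of start facts, a goal fact, and a list of rules. A \emph{fact} is a pair $(q,c)\in Q\times\F^n$. A \emph{rule} is a tuple $(q',q'',d,q)$ with $q',q'',q\in Q$ and $d\in\F^n$. For every $c$, it derives $(q,c+d)$ from $(q',c)$ and $(q'',c)$. We allow $q'=q''$.

\begin{lemma}\label{lem.program}
It is EXPTIME-hard to decide whether the goal of a program is derivable from its start facts.
\end{lemma}

\begin{proof}
Every language in EXPTIME is accepted by an alternating Turing machine in polynomial space~\cite{CKS}. We may assume that the tape is binary and has polynomial length $n$, and that each control state is accepting, existential or universal. We may also assume that a universal state passes to two fixed states without changing the tape or moving the head.

Let $Q$ consist of the pairs (control state, head position), together with symbols $\tau_{j,a}$ for $1\le j\le n$ and $a\in\F$. Let $\varepsilon_j$ be the $j$th unit vector. The start facts are $(\tau_{j,a},a\varepsilon_j)$. The rules $(\tau_{j,a},\tau_{j,a},\varepsilon_i,\tau_{j,a})$, for $i\ne j$, make $(\tau_{j,a},c)$ derivable exactly when $c_j=a$. Add the following rules:
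\begin{itemize}
\item $(\tau_{1,a},\tau_{1,a},0,q)$, for accepting $q$ and $a\in\F$;
\item $(q',q'',0,q)$, for universal $q$ with successors $q',q''$;
\item $(q',\tau_{j,b},(a+b)\varepsilon_j,q)$, for each transition from an existential $q$ to $q'$ that reads $a$ and writes $b$ at the head position $j$ of $q$.
\end{itemize}
These are the clauses of the inductive definition of an accepting configuration. Take the initial configuration as the goal.
\end{proof}

Fix a program. We construct a set of \emph{sorts}, including $Q$, and a set of \emph{ties}. A tie is either a \emph{link}, which is a set of two sorts, or a \emph{join}, which is a set of three. A \emph{wire} between two sorts is a chain of $2k+3$ links whose intermediate sorts are new. For each rule $(q',q'',d,q)$, take six new sorts $a',a'',b,b',b'',r$, the two joins
\[
\{a',a'',b\},\qquad\{b',b'',r\},
\]
and five wires, from $q'$ to $a'$, from $q''$ to $a''$, from $b$ to $b'$, from $b$ to $b''$, and from $r$ to $q$. Put $\delta(e,q)=d$ for the last link $e$ of the last wire. For all other ties $e$ and sorts $s\in e$, and for the other sort of that last link, put $\delta(e,s)=0$.

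Let $B$ be the bipartite incidence graph of sorts and ties. The joins are pairwise disjoint, so a cycle of $B$ contains a link, and hence a whole wire. Therefore
\begin{equation}\label{eq.girth}
\text{every cycle of $B$ has length greater than $4k+4$.}
\end{equation}

For $I\subseteq[n]=\{1,\dots,n\}$, define a graph $B_I$ by the voltage construction~\cite{GT}. Its nodes are the pairs $(s,c)$ and $(e,c)$, where $s$ is a sort, $e$ is a tie and $c\in\F^I$. The node $(e,c)$ is adjacent to $(s,c+\delta(e,s)|_I)$ for each $s\in e$. Restriction of $c$ gives a map $\pi_I:B_{[n]}\to B_I$, and forgetting $c$ gives a map $B_I\to B$. Both are coverings, that is, they map the neighbors of each node bijectively onto the neighbors of its image. So a path or a tree lifts uniquely once the lift of one node is chosen.

The set $W_I$ of \emph{vertices} consists of the nodes $(s,c)$, called \emph{proper}, and one further \emph{constant} $\kappa_e$ for each link $e$. Each node $(e,c)$ determines a \emph{triple} of vertices, with which we identify it. The triple consists of its neighbors, together with $\kappa_e$ if $e$ is a link. Write $W=W_{[n]}$, and let $\pi_I$ fix the constants. Then $\pi_I$ maps each triple of $W$ bijectively onto a triple of $W_I$. Note that facts are vertices of $W$.

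Call a subset of $W$ \emph{saturated} if it contains all constants and, whenever it contains two members of a triple, contains the third. Let $C$ be the least saturated set containing the start facts.

\begin{lemma}\label{lem.sat}
A fact belongs to $C$ iff it is derivable.
\end{lemma}

\begin{proof}
Since $C$ contains the constants, membership in $C$ passes along wires. If $(q',c),(q'',c)\in C$, we thus obtain in turn $(a',c)$, $(a'',c)$, $(b,c)$, $(b',c)$, $(b'',c)$, $(r,c)$ and $(q,c+d)$. So all derivable facts are in $C$.

For the converse, let $C'$ consist of the constants, the derivable facts, and the following vertices $(s,c)$, for each rule and each sort $s\notin Q$ on its wires:
\begin{itemize}
\item on the wire from $q'$ to $a'$, those with $(q',c)$ derivable, and likewise for the wire from $q''$ to $a''$;
\item on the two wires from $b$, those with both $(q',c)$ and $(q'',c)$ derivable;
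\item on the wire from $r$ to $q$, those with $(q,c+d)$ derivable.
\end{itemize}
In a triple over a link, both proper vertices are in $C'$ or neither is. Over the first join, the truth values of membership in $C'$ have the form $(x,y,x\land y)$. Over the second they have the form $(x,x,y)$, where $x$ implies $y$ by the rule. In no case are exactly two values true. Thus $C'$ is saturated, and $C\subseteq C'$.
\end{proof}

For a set $T$ of triples of $W_I$, let $B_I[T]$ be the subgraph of $B_I$ formed by the members of $T$ and their neighbors. Constants are not nodes of this graph. Its \emph{leaves}, the nodes of degree one, are the proper vertices lying in exactly one member of $T$. Two distinct vertices are \emph{collinear} if they lie in a common triple.

\begin{lemma}\label{lem.forest}
Let $T$ be a nonempty set of at most $2k+2$ triples of $W_I$.
\begin{enumerate}
\item Each component of $B_I[T]$ is a tree, and no two triples in one component share a constant.
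\item If all $\beta_t$ are nonzero, then the function $\sum_{t\in T}\beta_t\,t$ on $W_I$ is nonzero at every leaf, and at no fewer than three vertices.
\end{enumerate}
Moreover, any set of two or more pairwise collinear vertices of $W_I$ is contained in a triple.
\end{lemma}

\begin{proof}
(1) Consider a cycle in $B_I[T]$, or a path between two distinct nodes with the same image in $B$. It has length at most $4k+4$. Its image is a closed walk of positive length without immediate reversals, and so contains a cycle, contrary to~\eqref{eq.girth}. Thus each component is a tree that maps injectively into $B$. Triples sharing a constant have the same image in $B$.

(2) The assertion about leaves is immediate. If there are fewer than three leaves, then the forest is a single path. All its triples then lie over links, and have distinct constants by~(1). The sum is nonzero at these constants and at the two leaves.

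For the last assertion, fix $x,y$ in the set and a triple $t$ containing them, and let $z$ be another member. Choose triples $t'\supseteq\{x,z\}$ and $t''\supseteq\{y,z\}$. Two constants are never collinear, so at least two of $x,y,z$ are proper, and $B_I[\{t,t',t''\}]$ is connected. By~(1) it is a tree, and it remains one when each constant is attached to its triple. Three nodes of a tree at pairwise distance two have a common neighbor, which is the midpoint of all three paths between them. Hence $t=t'=t''$, and $z\in t$.
\end{proof}

Let $\I=\{I\subseteq[n]\mid|I|\le k^2\}$. The next lemma is the central step. The coefficients $\gamma_u$ in it are the same for all $I$, but the triples may depend on $I$ arbitrarily.

\begin{lemma}\label{lem.lift}
Let $U\subseteq C$ with $|U|\le k$, and let $\gamma_u\in\mathbb R$ for $u\in U$. Suppose that for each $I\in\I$ we are given a vertex $v_I\in W_I$ such that
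\[
\{v_I\}-\sum_{u\in U}\gamma_u\{\pi_Iu\}
\]
is a linear combination of at most $k+1$ triples of $W_I$. Then there is $v\in C$ with $\pi_Iv=v_I$ for all $I\in\I$.
\end{lemma}

\begin{proof}
\emph{Choice of a projection.} Consider an ordered pair $u,u'$ of proper vertices in $U$ whose sorts are connected in $B$ by a path of length at most $2k+2$, possibly zero. By~\eqref{eq.girth} this path is unique. Lift it to $B_{[n]}$ starting at $u$. The lift ends at a vertex $u''$ of the same sort as $u'$. If $u''\ne u'$, select a coordinate in which they differ. Let $I$ be the set of coordinates selected for all such pairs. Then $I\in\I$. Write $\pi=\pi_I$. For proper $u,u'\in U$ we have:
\begin{quote}
$(\ast)$ If a path of length at most $2k+2$ in $B_I$ leads from $\pi u$ to $\pi u'$, then its lift starting at $u$ ends at $u'$.
\end{quote}
Indeed, its image in $B$ is a path by~\eqref{eq.girth}, and so it is the path considered above. The lift therefore ends at $u''$. Thus $\pi u''=\pi u'$, and $u''=u'$ by the choice of $I$. The case of length zero shows that $\pi$ is injective on $U$.

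\emph{Lifting the relation.} For this $I$, write
\begin{equation}\label{eq.local}
\{v_I\}-\sum_{u\in U}\gamma_u\{\pi u\}=\sum_{t\in T}\beta_t\,t,
\end{equation}
where $|T|\le k+1$ and all $\beta_t$ are nonzero; $T$ may be empty. By Lemma~\ref{lem.forest}, $B_I[T]$ is a forest whose leaves lie in $\pi[U]\cup\{v_I\}$. Each component has at least two leaves, and so contains $\pi u$ for some $u\in U$. Lift the component to $B_{[n]}$ in such a way that $\pi u$ lifts to $u$. Paths in the component have length at most $2k+2$. So by $(\ast)$, if it contains $\pi u'$ with $u'\in U$, then $\pi u'$ lifts to $u'$.

Consequently there is a well-defined map $\sigma$ into $W$ that sends the proper vertices of the forest to their lifts, sends $\pi u$ to $u$ for all $u\in U$, and fixes the constants. It takes each $t\in T$ bijectively onto a triple $\sigma[t]$. Its domain contains $v_I$, since otherwise the two sides of~\eqref{eq.local} would differ at $v_I$. Put $v=\sigma v_I$. Applying the linear map $\{x\}\mapsto\{\sigma x\}$ to~\eqref{eq.local} gives
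\begin{equation}\label{eq.global}
\{v\}-\sum_{u\in U}\gamma_u\{u\}=\sum_{t\in T}\beta_t\,\sigma[t].
\end{equation}

\emph{The vertex $v$ is in $C$.} Suppose not. Then $v$ is neither a constant nor a member of $U$, so it lies in one of the lifted trees. All leaves of this tree other than $v$ belong to $U\subseteq C$. Among the proper vertices of the tree outside $C$, choose $x$ at the greatest distance from $v$. Either $x=v$ or $x$ is not a leaf. In both cases some triple of the tree is adjacent to $x$ and farther from $v$. By saturation, this triple has a second member outside $C$. That member is proper and farther from $v$ than $x$, a contradiction.

\emph{The other projections.} Let $J\in\I$. Apply the linear map $\{x\}\mapsto\{\pi_Jx\}$ to~\eqref{eq.global}, and subtract the relation assumed for $J$. This expresses $\{\pi_Jv\}-\{v_J\}$ as a combination of at most $2k+2$ triples. The function is nonzero at no more than two vertices, so it is zero by Lemma~\ref{lem.forest}(2). Hence $\pi_Jv=v_J$.
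\end{proof}

We now turn vertices into sets and triples into partitions. The idea of pasting Boolean algebras along a hypergraph without short cycles goes back to Greechie~\cite{Greechie}.

\begin{definition}\label{def.instance}
For $I\in\I$, let $\Omega_I$ consist of the subsets of $W_I$ that have at most two elements and contain no collinear pair, including $\emptyset$. For a vertex $x$ and a triple $t$ of $W_I$, put
\[
P^I_x=\{\omega\in\Omega_I\mid x\in\omega\},\qquad
Z^I_t=\{\omega\in\Omega_I\mid\omega\cap t=\emptyset\}.
\]
Let $\Omega$ be the disjoint union of the $\Omega_I$. For $v\in W$, put $X_v=\bigcup_{I\in\I}P^I_{\pi_Iv}$. Let $\G$ consist of $\Omega$, all the sets $Z^I_t$, and the sets $X_v$ where $v$ is a constant or a start fact. Let $Y=X_g$, where $g$ is the goal.
\end{definition}

We have $|\I|\le(n+1)^{k^2}$, and each $B_I$ with $I\in\I$ is at most $2^{k^2}$ times as large as $B$. As $k$ is fixed, the instance is computable in polynomial time. Note that for a triple $t=\{x,y,z\}$ of $W_I$, the sets $P^I_x,P^I_y,P^I_z,Z^I_t$ partition $\Omega_I$.

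\begin{lemma}\label{lem.yes}
If $g\in C$, then every Dynkin system $\D\supseteq\G$ contains $Y$.
\end{lemma}

\begin{proof}
For a triple $t=\{x,y,z\}$ of $W$, the sets $X_x,X_y,X_z$ and the generators $Z^I_{\pi_I[t]}$, for $I\in\I$, partition $\Omega$. If all but one of these parts are in $\D$, so is the last. Hence $\{v\mid X_v\in\D\}$ is saturated. It contains the start facts, and so includes $C$.
\end{proof}

\begin{lemma}\label{lem.no}
If $g\notin C$, then some $k$-closed family $\D\supseteq\G$ omits $Y$.
\end{lemma}

\begin{proof}
First fix $I\in\I$ and omit the superscripts. Call a function on $\Omega_I$ \emph{affine} if it has the form
\[
h=h_0\,\Omega_I+\sum_{x\in W_I}h_xP_x .
\]
The coefficients are unique, since $h_0=h(\emptyset)$ and $h_x=h(\{x\})-h(\emptyset)$. Define the \emph{weight} of $h$ as $3h_0+\sum_xh_x$, and its \emph{slope} as the function $x\mapsto h_x$ on $W_I$. Both depend linearly on $h$. The slopes of $\Omega_I$, $P_x$ and $Z_t$ are $0$, $\{x\}$ and $-t$.

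Suppose that $h$ is an affine \emph{set} with $h_0=0$. Then each $h_x$ is $0$ or $1$. Any two distinct vertices $x,y$ with $h_x=h_y=1$ are collinear, as otherwise $h(\{x,y\})=2$. By Lemma~\ref{lem.forest}, $h$ is empty, or a single $P_x$, or the sum of the $P_x$ over two or three members of a triple. The affine sets with $h_0=1$ are the complements of these, and complementation changes weight $j$ to $3-j$. Thus every affine set has weight $0$, $1$, $2$ or $3$, and:
\begin{itemize}
\item those of weight $0$ are $\emptyset$ and the sets $Z_t$;
\item those of weight $1$ are the sets $P_x$, and the sets $P_x\cup Z_t$ with $x\in t$.
\end{itemize}
In the second case we say that the set is \emph{based at} $x$.

Call $X\subseteq\Omega$ \emph{null} if each $X\cap\Omega_I$ is affine of weight $0$. Say that $X$ has \emph{label} $v\in W$ if each $X\cap\Omega_I$ is based at $\pi_Iv$. Let $\D$ consist of the null sets, the sets with a label in $C$, and the complements of both. Clearly $\G\subseteq\D$.

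To see that $\D$ is $k$-closed, let $X\in\Lin(\mathcal H)$, where $\mathcal H\subseteq\D$ and $|\mathcal H|\le k$. Complementing a member of $\mathcal H$ does not change $\Lin(\mathcal H)$. So we may assume that each member is null or has a label in $C$, and we fix one label for each member that is not null. Fix also an expression of $X$ as a linear combination of $\Omega$ and $\mathcal H$. Each term has the same weight on every $\Omega_I$. Hence the sets $X\cap\Omega_I$ are affine and all have the same weight. Replacing $X$ by its complement if necessary, we may assume that this weight is $0$ or $1$.

If it is $0$, then $X$ is null. If it is $1$, let $X\cap\Omega_I$ be based at $v_I$. Let $U$ be the set of labels of members of $\mathcal H$, and let $\gamma_u$ be the sum of the coefficients of the members with label $u$. Compare slopes on $\Omega_I$. The set $X$ and each member of $\mathcal H$ involve at most one $Z_t$ there. Therefore $\{v_I\}-\sum_u\gamma_u\{\pi_Iu\}$ is a combination of at most $k+1$ triples. By Lemma~\ref{lem.lift}, $X$ has a label in $C$. In both cases $X\in\D$.

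Finally, suppose $Y=X_g\in\D$. As its parts have weight $1$, it has a label $v\in C$. The point $\emptyset$ belongs to every $Z^I_t$ but not to $P^I_{\pi_Ig}$. So $P^I_{\pi_Ig}=P^I_{\pi_Iv}$, and hence $\pi_Ig=\pi_Iv$, for all $I\in\I$. Since $\I$ contains all singletons, $g=v\in C$, contrary to assumption.
\end{proof}

Thm.~\ref{thm.gap} now follows from Lemmas~\ref{lem.program}, \ref{lem.sat}, \ref{lem.yes} and~\ref{lem.no}. It has a consequence that does not mention logic. The \emph{dot-algebra} of $\G$~\cite{AMS} is the least family that contains $\emptyset$, includes $\G$, and is closed under disjoint unions and under differences $X\setminus X'$ with $X'\subseteq X$.

\begin{corollary}\label{cor.dynkin}
Given an instance $\lr{\Omega,\G,Y}$, it is EXPTIME-complete to decide whether $Y$ belongs to the Dynkin system generated by $\G$. The same holds for the dot-algebra of $\G$.
\end{corollary}

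\begin{proof}
Both families lie in $\Lin(\G)$, and can be listed in exponential time as in Lemma~\ref{lem.small}. They coincide when $\Omega\in\G$. Hardness follows from Thm.~\ref{thm.gap} with $k=2$.
\end{proof}

\section{Systems including $\Delta$U}\label{sec.lower}

Say that a logic is \emph{axiomatized with $r$ variables} if it is the least logic containing some set of formulas, possibly infinite, each of which has at most $r$ variables. Every finitely axiomatized logic is of this kind for some $r$. The next lemma connects the number of variables with the parameter $k$.

\begin{lemma}\label{lem.local}
Let $\D$ be a $k$-closed family on a finite nonempty set $\Omega$, where $k\ge2^{2^r}$. The frame on $\Omega$ with $N(s)=\D$ for all $s$ validates every formula of $\PR$ that has at most $r$ variables.
\end{lemma}

\begin{proof}
Let $\phi$ be such a formula and $V$ a valuation. The values of the variables of $\phi$ generate a field $\mathcal B$ with at most $k$ members. Put $\D'=\Lin(\mathcal B\cap\D)$. Then $\mathcal B\cap\D\subseteq\D'\subseteq\D$, so $\D$ and $\D'$ contain the same members of $\mathcal B$. The frame with $N'(s)=\D'$ for all $s$ is probabilistic by Lemma~\ref{lem.prob}.

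By induction, each subformula of $\phi$ has the same truth set in $\lr{\Omega,N,V}$ and $\lr{\Omega,N',V}$, and this set belongs to $\mathcal B$. In the modal step, note that the truth set of $\Delta\psi$ is $\Omega$ or $\emptyset$, according as the truth set of $\psi$ is in $\mathcal B\cap\D$ or not. Since $\phi$ holds throughout the second model, it holds throughout the first.
\end{proof}

\begin{theorem}\label{thm.main}
Let $\Lambda$ be a logic with $\EU\subseteq\Lambda\subseteq\PR$ that is axiomatized with $r$ variables for some $r$. Then it is EXPTIME-hard to decide, given an instance, whether its Horn formula belongs to $\Lambda$.
\end{theorem}

\begin{proof}
Let $A$ be in EXPTIME. Apply Thm.~\ref{thm.gap} with $k=2^{2^r}$ to a word $w$, and let $\theta=\theta(\Omega,\G,Y)$.

Suppose $w\in A$. Let the antecedent of $\theta$ hold at a state $s$ of a model $\M$ with $(c)$ and $(u)$. Then $\{X\subseteq\Omega\mid\alpha_X^\M\in N(s)\}$ has $(c)$ and $(u)$ and includes $\G$. As $\Omega\in\G$, it is a Dynkin system, and so it contains $Y$. By Thm.~\ref{thm.comp}, $\theta\in\EU\subseteq\Lambda$.

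Suppose $w\notin A$. Take a $k$-closed $\D\supseteq\G$ omitting $Y$. By Lemma~\ref{lem.local}, the frame with $N(s)=\D$ validates the axioms of $\Lambda$. The formulas valid on a frame form a logic, so this frame validates all of $\Lambda$. It refutes $\theta$ under the standard valuation. Hence $\theta\notin\Lambda$.
\end{proof}

Together with Thm.~\ref{thm.upper} and Cor.~\ref{cor.union}, this gives the first three rows of the table.

\begin{theorem}
$\EU$, $\EUN$ and each $\PR_k$ with $k\ge2$ are EXPTIME-complete. So are their fragments of modal depth one.
\end{theorem}

\section{Reflection: why do the stronger logics escape?}\label{sec.refl}

In Sec.~\ref{sec.gap}, the two wires from $b$ prevent a rule from being used backwards: the vertex $(r,c)$ alone yields neither $(b',c)$ nor $(b'',c)$. Linear algebra is not stopped by this. Modulo the span of $\G$, the partitions in Lemma~\ref{lem.yes} give
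\[
X_{(b',c)}\equiv X_{(b'',c)}\equiv-X_{(b,c)},\qquad\text{hence}\qquad X_{(r,c)}\equiv2X_{(b,c)}.
\]
The last identity uses all the constants on both wires, and we made the wires too long for the given axioms to use it. The logic $\PR$ has linear identities of every length, and so can decide in one step whether a set is generated.

\begin{theorem}
$\PR$ cannot be axiomatized with $r$ variables for any $r$. In particular, it is not finitely axiomatizable, and the sequence $\PR_2\subseteq\PR_3\subseteq\cdots$ is not eventually constant.
\end{theorem}

\begin{proof}
We have $\theta(\Omega,\G,Y)\in\PR$ iff $Y\in\Lin(\G)$. From right to left, this holds by Lemma~\ref{lem.prob}, since $X\mapsto\alpha_X^\M$ preserves linear relations. From left to right, use the probabilistic frame with $N(s)=\Lin(\G)$ and the standard valuation. The condition $Y\in\Lin(\G)$ is decidable in polynomial time. An axiomatization with $r$ variables would therefore give $\mathrm P=\mathrm{EXPTIME}$ by Thm.~\ref{thm.main}, contradicting the time hierarchy theorem. The last assertion follows from Cor.~\ref{cor.union}.
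\end{proof}

When a set lies outside a linear span or outside a generated field, a few points suffice to witness this. That permits a recursive decision procedure in the style of Ladner and Vardi~\cite{Ladner,Vardi}.

\begin{proposition}
$\EC$, $\ECN$ and $\PR$ are in PSPACE. At each fixed modal depth they are in coNP.
\end{proposition}

\begin{proof}
We describe a nondeterministic test for satisfiability. By induction on modal depth, we show that it accepts every satisfiable formula and that every accepted formula has a finite model in the relevant class.

Guess truth values for the variables and the outermost $\Delta$-subformulas that make the input true. Let $\Delta\psi_1,\dots,\Delta\psi_m$ be guessed true, and $\Delta\chi_1,\dots,\Delta\chi_l$ false. A \emph{row} assigns $0$ or $1$ to each $\psi_i$ and $\chi_j$. It is \emph{realizable} if the corresponding conjunction is satisfiable. For each $j$, guess a \emph{witness} of the following kind, and test recursively that its rows are realizable.
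\begin{itemize}
\item For $\ECN$: two rows that agree on all $\psi_i$ and differ on $\chi_j$.
\item For $\EC$: the same, except that no witness is required if $m=0$.
\item For $\PR$: at most $m+2$ rows on which the column of $\chi_j$ is not a linear combination of the columns of the $\psi_i$ and the constant column $1$.
\end{itemize}

Suppose the guessed values are those at a state $s$ of a model $\M$, and that a required witness for $j$ does not exist. In the first two cases $N(s)$ is a field and $\chi_j^\M$ is a Boolean combination of the $\psi_i^\M$. In the third, $\chi_j^\M\in\Lin(\{\psi_1^\M,\dots,\psi_m^\M\})$, because an unsolvable linear system in $m+1$ unknowns has an unsolvable subsystem of at most $m+2$ equations. In every case $\chi_j^\M\in N(s)$, a contradiction. So satisfiable formulas are accepted.

Conversely, given witnesses, take pairwise disjoint finite models realizing their rows, and add a new state $s$ with the guessed values of the variables. The neighborhoods of an old state are now the sets whose trace on its own model was a neighborhood of it. This preserves truth at old states. The neighborhoods of $s$ are the sets whose trace on the old states lies in the field generated by the truth sets of the $\psi_i$ there; for $\PR$, use $\Lin$ in place of the generated field. In the exceptional case for $\EC$, put $N(s)=\emptyset$. The frame belongs to the required class, by Lemma~\ref{lem.prob} in the case of $\PR$. By the choice of the witnesses, $s$ realizes the guess.

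The depth of the recursion is bounded by the modal depth. Each call concerns a conjunction of subformulas of the original input and their negations, and makes polynomially many further calls. So the test runs in nondeterministic polynomial space, which equals PSPACE. At fixed modal depth it runs in nondeterministic polynomial time.
\end{proof}

\section{Concluding Discussions}\label{sec.concl}

The axioms $\Delta$C and $\Delta$U, interchangeable on the monotone face of Fan's cube, behave very differently on the opposite face. At modal depth one, the first gives logics in coNP, while the second gives EXPTIME-complete logics. The lower bound survives the addition of any probabilistically sound axioms with a bounded number of variables, and the coNP bound returns when all such axioms, with any number of variables, are added.

Our exponential upper bound covers $\EU$ and the sequence $\PR_k$. Every finitely axiomatized sublogic of $\PR$ lies below a member of this sequence, but we have not shown that every such logic is itself in EXPTIME. We have also worked with finite disjoint unions throughout. By the finite model property, $\EUN$ is weakly complete for frames whose neighborhood families are Dynkin systems closed under countable disjoint unions. We leave open whether it is strongly complete for them.

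\end{document}
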